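# Moderate deviations for convex M–estimators, with and without linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider M–estimators over a convex kernel, with i.i.d. observations, an interior parameter and a score with finite nonsingular covariance. Under a local quadratic condition, we obtain the Gaussian moderate deviation principle from a one–sided tail condition on a single directional derivative of the kernel. For a real parameter this condition is also necessary. In every dimension, we give necessary and sufficient conditions for the principle to hold together with the linear expansion of Arcones (2002). These conditions are strictly stronger. We apply the results to maximum likelihood in log–concave single index models which are differentiable in quadratic mean. For least squares and least absolute deviations, under the usual conditions for asymptotic normality, we find the exact error tails for which the principle holds for every nondegenerate square integrable design independent of the errors.

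**Key Words:** M–estimators, moderate deviations, convexity, heavy tailed designs.

**AMS subject classification:** 60F10, 62F12.

## 1 Introduction

This paper concerns the tail probabilities of estimators defined by convex minimization. Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $S$, and let $g(x,\theta)$ be convex in $\theta\in\Theta\subset\mathbb R^d$. An M–estimator (Huber, 1964) of a parameter $\theta_0$ is an approximate minimizer $\hat\theta_n$ of $\sum_{j=1}^n g(X_j,\theta)$. Write $\phi(x)$ for the gradient of $g(x,\cdot)$ at $\theta_0$, $\Sigma$ for its covariance and $H$ for the Hessian of the risk. Under weak conditions, $n^{1/2}(\hat\theta_n-\theta_0)$ is asymptotically normal with covariance $H^{-1}\Sigma H^{-1}$ (Haberman, 1989; Niemiro, 1992; Hjort and Pollard, 1993).

Take positive numbers $a_n\to\infty$ with $\delta_n:=a_nn^{-1/2}\to0$, and put
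$$s_n=a_n^2=n\delta_n^2,\qquad T_n=\delta_n^{-1}(\hat\theta_n-\theta_0),\qquad Z_n=(n\delta_n)^{-1}\sum_{j=1}^n\phi(X_j).$$
Random vectors $Y_n$ satisfy the large deviation principle (LDP) with rate $\mathcal I$ if, for $O$ open and $F$ closed,
$$\liminf_n s_n^{-1}\log\Pr\{Y_n\in O\}\ge-\inf_O\mathcal I,\qquad \limsup_n s_n^{-1}\log\Pr\{Y_n\in F\}\le-\inf_F\mathcal I.$$
We say that *the MDP holds* if $T_n$ satisfies the LDP with the Gaussian rate
$$I(t)=2^{-1}t'H\Sigma^{-1}Ht.$$
Events $N_n$ are *negligible* if $s_n^{-1}\log\Pr(N_n)\to-\infty$. Random vectors $Y_n$ are negligible if the events $\{|Y_n|>\tau\}$ are negligible for each $\tau>0$.

The main theorem in Arcones (2002), Theorem 2.1 there, gives nine conditions under which
$$T_n+H^{-1}Z_n\quad\text{is negligible.}\tag{1.1}$$
One of them is a tail condition on $\phi(X)$ of the type in Ledoux (1992), and four concern the remainder of the kernel. The MDP is then inherited from $Z_n$.

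The delta method of Gao and Zhao (2011) also works through a linear approximation. Ermakov (2026) linearizes maximum likelihood estimators (mle's) with a truncated score, assuming bounds on moments of likelihood ratios whose order tends to infinity. Inglot and Kallenberg (2003) treat minimum contrast estimators under contamination. These three papers allow nonconvex kernels, which we do not. For a real parameter see also Kallenberg (1983) and Gao (2001).

We improve Arcones' theorem in two ways. First, we prove the MDP directly, in a range where (1.1) can be false (Theorem 2.1). We restrict only the observations which pull the estimator away from $\theta_0$, and we restrict them in one direction only. The condition is necessary if $d=1$; we do not claim necessity for $d\ge2$. Second, we determine exactly when the MDP and (1.1) hold together, for every $d$ and every $\{a_n\}$ (Theorem 2.2). Thus no refinement of the conditions for (1.1) can reach the additional cases covered by Theorem 2.1.

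These cases include standard estimators. The mle in logistic regression satisfies the MDP at every scale as soon as the regressors have a finite nonsingular second moment matrix. For least squares with centered errors $\varepsilon$ of variance $\sigma^2$, independent of the design, the MDP holds for all such designs if and only if
$$E[\exp(\lambda\varepsilon^2/(4\sigma^2))]<\infty\quad\text{for each }\lambda<1.$$

Localization by convexity is taken from the papers on asymptotic normality cited above. The idea that curvature needs only a lower bound appears in the finite sample bounds of Oliveira (2016) and Mendelson (2018). Here we need the exact exponent, and excess curvature can change it (Theorem 2.3). For mle's we use Hellinger bounds on likelihood ratios, as in Ibragimov and Has'minskii (1981).

Section 2 contains the results and examples, and Section 3 the proofs. The letter $C$ stands for a finite constant whose value may change. We write $1(\cdot)$ for indicators and $u^+=\max(u,0)$, and we set
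$$q(t)=2^{-1}t'Ht,\qquad J(z)=2^{-1}z'\Sigma^{-1}z,\qquad A=\Sigma^{-1}H.$$
We take $P$ complete, so that the suprema below are measurable.

## 2 Moderate deviations for convex M–estimators

Our basic conditions are the following.

**(B1)** $\Theta$ is a convex Borel set and $\theta_0$ is an interior point. The kernel $g:S\times\Theta\to(-\infty,\infty]$ is jointly measurable. For each $x$, $g(x,\cdot)$ is convex, finite at $\theta_0$ and lower semicontinuous on the interior of $\Theta$.

Semicontinuity is automatic for finite kernels. We put $g=\infty$ off $\Theta$, and
$$f(x,h)=g(x,\theta_0+h)-g(x,\theta_0).$$

**(B2)** $\phi:S\to\mathbb R^d$ is measurable and $r(x,h):=f(x,h)-h'\phi(x)\ge0$ for all $x,h$. Moreover $E[\phi(X)]=0$, and $\Sigma=E[\phi(X)\phi(X)']$ is finite and nonsingular.

**(B3)** $\hat\theta_n=\hat\theta_n(X_1,\dots,X_n)$ is measurable, and for each $\tau>0$ the events
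$$\Big\{\sum_{j=1}^n g(X_j,\hat\theta_n)>\inf_\theta\sum_{j=1}^n g(X_j,\theta)+\tau s_n\Big\}$$
are negligible.

Let $H$ be a symmetric positive definite matrix. The local quadratic condition is:

**(Q)** For each $t\in\mathbb R^d$ and each $\epsilon>0$, $\ \delta_n^{-2}E[\min(r(X,\delta_nt),\epsilon)]\to q(t)$.

Since $0\le r-\min(r,\epsilon)\le r^2/\epsilon$, condition (Q) holds for every $\{a_n\}$ under the usual hypotheses for asymptotic normality, namely $E[f(X,h)]=q(h)+o(|h|^2)$ and $E[r^2(X,h)]=o(|h|^2)$.

We measure the pull of an observation $x$ at $\theta_0+h$ by
$$w(x,h)=\Big(\lim_{u\downarrow0}u^{-1}\big(f(x,h-uAh)-f(x,h)\big)\Big)^+$$
if $f(x,h)<\infty$, and we set $w(x,h)=0$ otherwise. For $a>0$ and $0\le w\le\infty$, let
$$\Gamma(a,w)=a-\frac{((2a-w)^+)^2}{4a}.$$
For a compact set $K\subset\mathbb R^d\setminus\{0\}$, let
$$U_{n,K}(x)=\sup_{t\in K}\Gamma\big(s_nI(t),w(x,\delta_nt)\big).$$
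The proof will show that $U_{n,K}(x)$ bounds the amount by which $x$ can lower the Gaussian exponent $s_nI(t)$.

**Theorem 2.1.** *Assume (B1)–(B3) and (Q). Suppose that for each compact $K\subset\mathbb R^d\setminus\{0\}$ and each $0<\lambda<1$,*
$$E\big[\exp(\lambda U_{n,K}(X))\,1(U_{n,K}(X)>1)\big]=O(\delta_n^2).\tag{2.1}$$
*Then the MDP holds. Conversely, if $d=1$ and the MDP holds, then (2.1) holds for all such $K$ and $\lambda$.*

Since $\Gamma(a,w)\le w$, we get a condition which does not involve $\{a_n\}$.

**Corollary 2.1.** *Assume (B1)–(B3) and (Q). Let $W_\delta=\sup_{|h|\le\delta}w(X,h)$. The MDP holds if, for each $0<\lambda<1$,*
$$E[e^{\lambda W_\delta}1(W_\delta>1)]=O(\delta^2)\quad\text{as }\delta\to0.\tag{2.2}$$

The next theorem gives the exact range of the linearization. Condition (Q) is not assumed in advance.

**Theorem 2.2.** *Assume (B1)–(B3), and let $H$ be symmetric and positive definite. The following are equivalent:*

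*(a) The MDP and (1.1) hold.*

*(b) (Q) holds and, for each $t\in\mathbb R^d$, each $\lambda>0$ and all large $n$,*
$$\Pr\{f(X,\delta_nt)>y\}\le\delta_n^2e^{-\lambda y}\quad\text{for all }1\le y\le s_n.\tag{2.3}$$

*If $a_n$ is nondecreasing and $\delta_n$ is nonincreasing, then (2.3) may be replaced by*
$$s_n^{-1}\log\big(n\Pr\{f(X,\delta_nt)>s_n\}\big)\to-\infty\quad\text{for each }t\in\mathbb R^d.\tag{2.4}$$
*Moreover, (b) implies (2.1).*

For monotone sequences and nonsingular $\Sigma$, Theorem 2.1 in Arcones (2002) gives (a) with $H=2V$ in the notation there. (The limit in its condition (vii) should be read as $-\infty$.) Its conditions (iii) and (ix) force the centered $\phi$ to be almost surely the gradient, as in (B2). Hence its conditions (iii) and (v)–(ix) can be replaced by (B2), (Q) and (2.4), and the last two cannot be weakened. Example 2.1 below shows that (2.1) is strictly weaker than (2.3).

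Next, we see what remains true with no tail condition on the remainder. Put $I_*(0)=0$ and
$$I_*(t)=\frac{(t'Ht)^2}{2\,t'\Sigma t},\qquad t\ne0.$$
By the Cauchy–Schwarz inequality $I_*\le I$, and $I_*=I$ exactly when $\Sigma$ is a multiple of $H$.

**Theorem 2.3.** *Assume (B1)–(B3) and (Q), and that $Z_n$ satisfies the LDP with rate $J$. Then:*

*(a) $T_n$ satisfies the LDP lower bound with rate $I$ and the upper bound with rate $I_*$. In particular, the MDP holds if $\Sigma$ is a multiple of $H$.*

*(b) For each $x>0$, $s_n^{-1}\log\Pr\{q(T_n)\ge x\}\to-x/\lambda_{\max}$, where $\lambda_{\max}$ is the largest eigenvalue of $H^{-1}\Sigma$.*

*The rate $I_*$ cannot be improved. Given any positive definite $H$ and $\Sigma$, if $s_n/\log n\to\infty$, there is a model satisfying these assumptions in which $T_n$ satisfies the LDP with rate $I_*$.*

Recall that a family of densities $p(x|\theta)$ is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$, if
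$$\int\Big(\sqrt{p(x|\theta_0+h)}-(1+2^{-1}h'\dot\ell(x))\sqrt{p(x|\theta_0)}\Big)^2=o(|h|^2),$$
the integral being taken with respect to the dominating measure.

**Theorem 2.4.** *Let $X$ have density $p(\cdot|\theta_0)$, in a family which is differentiable in quadratic mean at $\theta_0$ with nonsingular Fisher information $H$. Let $g=-\log p$, restricted to $\{x:p(x|\theta_0)>0\}$, satisfy (B1), and let $\hat\theta_n$ satisfy (B3). Suppose that one of the following holds:*

*(i) $p(x|\theta)$ depends on $\theta$ only through $z(x)'\theta$, for some vector $z(x)$. This is automatic if $d=1$.*

*(ii) For each $\theta$ near $\theta_0$, $\log(p(X|\theta)/p(X|\theta_0))$ has finite moments of all orders.*

*Then, whatever the sequence $\{a_n\}$, the MDP holds with $I(t)=2^{-1}t'Ht$.*

**Example 2.1.** (Logistic regression). Let $X=(Y,z)$, where $\Pr\{Y=y|z\}=(1+e^{-yz'\theta})^{-1}$ for $y=\pm1$, and $E[zz']$ is finite and nonsingular. The root density is smooth in $\theta$ and the information is continuous, so the model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). By Theorem 2.4(i), the MDP holds for every $\{a_n\}$.

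Now suppose that $\theta_0=0$, that $s_n\ge\log n$, and that $\Pr\{|z|>u\}\ge u^{-p}$ for some $p$ and all large $u$. Then (2.3) fails at $y=s_n$ for some coordinate vector $t$. By Theorem 2.2, (1.1) is false.

Finally, consider the linear model $Y=z'\theta_0+\varepsilon$, with $\Theta=\mathbb R^d$ and $g=\rho(Y-z'\theta)$. Here $\rho:\mathbb R\to\mathbb R$ is convex, with right derivative $\psi$. Call the design $z$ *admissible* if it is independent of $\varepsilon$ and $E[zz']$ is finite and nonsingular.

**Theorem 2.5.** *Fix $d$ and $\{a_n\}$, and let the estimators satisfy (B3). Suppose that:*

*(i) $\sup_e(\psi(e+1)-\psi(e))<\infty$.*

*(ii) $0<\sigma^2:=E[\psi^2(\varepsilon)]<\infty$.*

*(iii) $E[\psi(\varepsilon+u)]=\beta u+o(u)$ as $u\to0$, where $\beta>0$.*

*Let $\omega(e)=\sup_{u\in\mathbb R}u\psi(e-u)$. Then the MDP, with $H=\beta E[zz']$ and $\Sigma=\sigma^2E[zz']$, holds for every admissible design if and only if*
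$$E[\exp(\lambda\beta\sigma^{-2}\omega(\varepsilon))]<\infty\quad\text{for each }0<\lambda<1.\tag{2.5}$$

Observe that (2.5) depends neither on $d$ nor on $\{a_n\}$.

**Example 2.2.** (Least squares). Let $\rho(e)=e^2/2$, and let $\varepsilon$ be centered with variance $\sigma^2$. Then $\beta=1$ and $\omega(e)=e^2/4$. This gives the condition stated in the introduction: on the logarithmic scale, the tails of $\varepsilon$ may be as heavy as those of $N(0,2\sigma^2)$, and no heavier.

**Example 2.3.** (Least absolute deviations). Let $\rho(e)=|e|$, and let the distribution function of $\varepsilon$ satisfy $F(0)=1/2$ and $F'(0)>0$. Then $\omega(e)=|e|$, and (2.5) reads
$$E[\exp(2\lambda F'(0)|\varepsilon|)]<\infty\quad\text{for each }0<\lambda<1.$$
This holds for normal, logistic and double exponential errors. It fails for Student errors.

## 3 Proofs

We write $f_n(x,t)=f(x,\delta_nt)$, $r_n(x,t)=r(x,\delta_nt)$ and
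$$R_n(t)=s_n^{-1}\sum_{j=1}^nr_n(X_j,t),\qquad G_n(t)=s_n^{-1}\sum_{j=1}^nf_n(X_j,t)=t'Z_n+R_n(t).$$

We use three standard facts.

- If $s_n^{-1}\log E[e^{s_nv'Y_n}]\to2^{-1}v'\Sigma v$ for every $v$, then $Y_n$ satisfies the LDP with rate $J$ (Dembo and Zeitouni, 1998, Theorem 2.3.6).
- Adding a negligible sequence preserves an LDP whose rate has compact level sets (ibid., Theorem 4.2.13).
- Finite convex functions on an open ball which converge to $q$ on a dense subset converge uniformly on compact subsets (Rockafellar, 1970, Theorem 10.8).

For finite $w$, $\Gamma(a,w)=\min_{0\le\mu\le1}(\mu w+(1-\mu)^2a)$. So $\Gamma$ is nondecreasing in each variable, homogeneous of degree one and subadditive in $w$. Also,
$$w-w^2/(4a)\le\Gamma(a,w)\le\min(a,w).\tag{3.1}$$

Suppose that $A$ is $\alpha$ times the identity. Let $D(\kappa)$ be the left derivative of $u\mapsto f(x,uh)$ at $\kappa>0$. When $f(x,\kappa h)$ is finite, $w(x,\kappa h)=\alpha\kappa(-D(\kappa))^+$. By convexity, in this case
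$$w(x,\kappa h)\le\kappa\,w(x,h)\ \ (\kappa\ge1),\qquad w(x,h)\le\alpha(-f(x,h))^+\le\alpha|h||\phi(x)|.\tag{3.2}$$

The first lemma separates the sample into ordinary and exceptional observations. Given a set $B_n\subset S$, let $Z_n^\circ$ and $R_n^\circ$ be defined as $Z_n$ and $R_n$, keeping only the terms with $X_j\notin B_n$. Let
$$F_n(t)=s_n^{-1}\sum_{j=1}^nf_n(X_j,t)1(X_j\in B_n).$$

**Lemma 3.1.** *Assume (B1), (B2) and (Q). Let $D_n\subset S$ satisfy $P(D_n)=o(\delta_n^2)$. There are sets $B_n\supset D_n$ with $P(B_n)=o(\delta_n^2)$ such that, for all $v,t\in\mathbb R^d$ and $\mu\in\mathbb R$,*
$$E\big[e^{\delta_nv'\phi(X)+\mu r_n(X,t)}1(X\notin B_n)\big]=1+\delta_n^2\big(2^{-1}v'\Sigma v+\mu q(t)+o(1)\big).\tag{3.3}$$
*Moreover:*

*(a) $Z_n^\circ$ satisfies the LDP with rate $J$, and $\sup_{|t|\le M}|R_n^\circ(t)-q(t)|$ is negligible for each $M$.*

*(b) Let $k_n=O(s_n)$. Let $\mathcal E_n$ be the event that exactly $k_n$ observations lie in $B_n$, and that all of these lie in $D_n$. Then*
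$$\Pr(\mathcal E_n)\ge(nP(D_n)/k_n)^{k_n}e^{-o(s_n)},$$
*where the first factor is $1$ if $k_n=0$. If $\Pr(\mathcal E_n)>0$, then (a) holds conditionally on $\mathcal E_n$.*

*The same holds along subsequences. It also holds for the first $m_n$ observations if $m_n/n\to1$, with $m_n$ replacing $n$ in (b).*

PROOF. For fixed $i$, consider the set where $\delta_n|\phi|>1/i$, or $r_n(\cdot,t)>1/i$ for some vertex $t$ of $[-i,i]^d$. It has probability $o(\delta_n^2)$. This follows from $E|\phi|^2<\infty$ and from the difference of (Q) at $\epsilon=1/i$ and $\epsilon=1/(2i)$. Let $i=i_n\to\infty$ slowly enough, and let $B_n$ be the union of this set with $D_n$. By convexity, off $B_n$ we have $0\le r_n\le1/i_n$ on the whole cube.

Since $E\phi=0$, the Cauchy–Schwarz inequality gives $E[\phi1_{B_n^c}]=o(\delta_n)$. Also,
$$E[\phi\phi'1_{B_n^c}]\to\Sigma,\qquad E[r_n1_{B_n^c}]=\delta_n^2(q(t)+o(1)),\qquad E[(r_n+\delta_n|\phi|)r_n1_{B_n^c}]=o(\delta_n^2).$$
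The exponent in (3.3) tends to zero uniformly off $B_n$, so a second order expansion gives (3.3).

Add $P(B_n)$ to (3.3) and take the $n$–th power. The case $\mu=0$ gives the LDP in (a). The case $v=0$ and Markov's inequality, with $\mu$ arbitrary, show that $R_n^\circ(t)-q(t)$ is negligible. By the third standard fact, a convex function which is close enough to $q$ on a suitable finite set is uniformly close to $q$ on $\{|t|\le M\}$. This proves (a).

For (b), use
$$\Pr(\mathcal E_n)=\binom n{k_n}P(D_n)^{k_n}(1-P(B_n))^{n-k_n}.$$
Given $\mathcal E_n$, the other $n-k_n\sim n$ observations are i.i.d. with law $P(\cdot|B_n^c)$, so (3.3) applies as before. The last assertions have the same proof. □

Unless stated otherwise, we take $D_n=\emptyset$. By Hölder's inequality, for nonnegative functions $Y_n$ on $S$ and $0<\lambda<\lambda'$,
$$E[e^{\lambda'Y_n}1(Y_n>1)]=O(\delta_n^2)\quad\text{implies}\quad E[e^{\lambda Y_n}1_{B_n}]=o(\delta_n^2).\tag{3.4}$$

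For $c>0$, let $\mathcal C_c=\{t:I(t)\le c\}$, and let $t_n^*$ minimize over $\mathcal C_c$ the function
$$L_n(t)=t'Z_n^\circ+q(t)+F_n(t).$$
For large $n$, the minimizer exists by semicontinuity and is unique, and $L_n(t_n^*)\le0$. The exceptional observations enter $L_n$ without any approximation.

**Lemma 3.2.** *Assume (B1)–(B3) and (Q). Let $\bar T_n$ be the last point in $\mathcal C_c$ of the segment from $t_n^*$ to $T_n$. For each $\eta>0$, we have $|\bar T_n-t_n^*|\le\eta$ outside negligible events. Moreover, $T_n$ satisfies the LDP lower bound with rate $I$.*

Note that $\bar T_n=T_n$ if $T_n\in\mathcal C_c$, and $I(\bar T_n)=c$ otherwise.

PROOF. Let $\tau>0$. Outside negligible events, $G_n(T_n)\le\inf G_n+\tau$, and $L_n-\tau\le G_n\le L_n+\tau$ on $\mathcal C_c$. By convexity, $G_n(\bar T_n)\le G_n(t_n^*)+\tau$. Since $L_n-q$ is convex, $L_n(t)\ge L_n(t_n^*)+q(t-t_n^*)$ on $\mathcal C_c$. Hence $q(\bar T_n-t_n^*)\le3\tau$, which is the first claim.

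Fix $t$ and $c>I(t)$, and apply Lemma 3.1(b) with $k_n=0$. On $\mathcal E_n$ we have $F_n=0$, so $t_n^*=-H^{-1}Z_n^\circ$ whenever this point is in $\mathcal C_c$. Thus $t_n^*$ lies in any given neighborhood of $t$ with probability at least $\exp(-s_n(J(-Ht)+o(1)))$. Since $J(-Ht)=I(t)$, the first claim gives the lower bound. □

**Proof of Theorem 2.1.** *Sufficiency.* By Lemma 3.2, it is enough to prove that for each $c>0$,
$$\limsup_n s_n^{-1}\log\Pr\{I(T_n)>c\}\le-c.\tag{3.5}$$
Take $0<c'<c$ and $K=\{c'\le I\le c\}$. Outside negligible events, $I(T_n)>c$ implies $t:=t_n^*\in K$.

The derivative of $I$ at $t$ in the direction $-At$ is $-(At)'H(At)<0$. So $t-uAt\in\mathcal C_c$ for small $u>0$, and $L_n(t-uAt)\ge L_n(t)$. Letting $u\downarrow0$, we get
$$(Z_n^\circ+Ht)'At\le W:=s_n^{-1}\sum_{j=1}^nw(X_j,\delta_nt)1(X_j\in B_n).$$
Now $t'HAt=2I(t)$, and $|z'At|\le2(J(z)I(t))^{1/2}$ for every $z$. Therefore
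$$J(Z_n^\circ)\ge\frac{((2I(t)-W)^+)^2}{4I(t)}=I(t)-\Gamma(I(t),W).$$
By the homogeneity and subadditivity of $\Gamma$,
$$J(Z_n^\circ)+V_n\ge c',\qquad\text{where }V_n=s_n^{-1}\sum_{j=1}^nU_{n,K}(X_j)1(X_j\in B_n).$$

Let $0<\lambda<1$. By (2.1), (3.3) and (3.4), for each $v$,
$$E\big[\exp\big(s_n(v'Z_n^\circ-2^{-1}v'\Sigma v+\lambda V_n)\big)\big]=e^{o(s_n)}.$$
Given $\eta>0$, choose $v_1,\dots,v_N$ such that $J(z)\le\max_i(v_i'z-2^{-1}v_i'\Sigma v_i)+\eta$ whenever $J(z)\le c$. Since $J+V_n\ge c'$ implies $J+\lambda V_n\ge\lambda c'$, Markov's inequality gives
$$\Pr\{J(Z_n^\circ)+V_n\ge c'\}\le\Pr\{J(Z_n^\circ)\ge c\}+Ne^{-s_n(\lambda c'-\eta+o(1))}.$$
Letting $\eta\downarrow0$, $\lambda\uparrow1$ and $c'\uparrow c$, we obtain (3.5).

*Necessity for $d=1$.* By (3.2), $U_{n,K}\le C\delta_n|\phi|$, so $P(U_{n,K}\ge1)=o(\delta_n^2)$. Also by (3.2), for any $\kappa>1$ we have $U_{n,K}\le\kappa^2\max_tU_{n,\{t\}}$, where $t$ runs over a finite set of nonzero points not depending on $n$. Hence it suffices to show that, for each $t\ne0$, each $0<\lambda<1$ and all large $n$,
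$$P(U_{n,\{t\}}\ge u)\le\delta_n^2e^{-\lambda u}\quad\text{for all }u\ge1.$$

Suppose that this fails, say with $t>0$, and put $a=I(t)$. Along a subsequence there are $u_n\in[1,s_na]$ such that $D_n=\{U_{n,\{t\}}\ge u_n\}$ satisfies $P(D_n)>\delta_n^2e^{-\lambda u_n}$. Let $w_n\in[u_n,2s_na]$ solve $\Gamma(s_na,w_n)=u_n$. Then $w(\cdot,\delta_nt)\ge w_n$ on $D_n$.

Choose $0<b<1$ with $\lambda_1:=1-b/(2a)>\lambda$. Put $k_n=\lceil bs_n/w_n\rceil$ and $y_n=k_nw_n/s_n$. Then $k_n\le s_n$ for large $n$, and $b\le y_n\le b+2a$. We claim that
$$s_n\Gamma(a,y_n)\ge\lambda_1k_nu_n.$$
If $k_n=1$, the left side equals $u_n$. If $k_n\ge2$, then $y_n\le2b$ and the claim follows from (3.1).

Pass to a subsequence with $y_n\to y$, and let $\gamma=\Gamma(a,y)>0$. By Lemma 3.1(b),
$$\Pr(\mathcal E_n)\ge\exp\big(-s_n(\lambda\gamma/\lambda_1+o(1))\big).$$
On $\mathcal E_n$, $L_n(t)$ is finite and the left derivative of $L_n$ at $t$ is at most $(At)^{-1}(AtZ_n^\circ+2a-y_n)$. Let $0<\eta<t$ and $c>a$. For large $n$, this derivative is negative if
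$$AtZ_n^\circ<-(2a-y)^+-\eta.$$
In that case $t_n^*\ge t$, so $T_n\ge t-\eta$ outside negligible events. The conditional LDP for $Z_n^\circ$ and the upper bound in the MDP now give
$$I(t-\eta)\le\frac{\lambda\gamma}{\lambda_1}+\frac{((2a-y)^++\eta)^2}{4a}.$$
As $\eta\downarrow0$, this becomes $a\le a-\gamma(1-\lambda/\lambda_1)$, a contradiction. □

For Theorems 2.2 and 2.4 we need a criterion for (Q).

**Lemma 3.3.** *Suppose that $r\ge0$ and that $\delta_n^{-2}E[1-e^{-\mu r_n(X,t)}]\to\mu q(t)$ for $\mu=1,2$ and each $t$. Then (Q) holds.*

PROOF. Since $(1-e^{-r})^2=2(1-e^{-r})-(1-e^{-2r})$, we have $E[(1-e^{-r_n})^2]=o(\delta_n^2)$. For fixed $\epsilon$, we have $|\min(r,\epsilon)-(1-e^{-r})|\le C(1-e^{-r})^2$ on $[0,\infty]$. □

**Proof of Theorem 2.2.** *(b) implies (a).* Let $Y_n=\min(f_n(\cdot,t)^+,s_n)$. By (2.3) and (3.4), for every $\lambda>0$,
$$E\Big[\exp\Big(\lambda\sum_jY_n(X_j)1(X_j\in B_n)\Big)\Big]=e^{o(s_n)}.$$
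So $s_n^{-1}\sum_jY_n(X_j)1(X_j\in B_n)$ is negligible. When this quantity is less than one, no term is truncated. Hence $F_n(t)^+$ is negligible.

On a cube, $F_n$ is at most its maximum over the vertices. Also $F_n(t)\ge-F_n(-t)$ and $t'(Z_n-Z_n^\circ)\le F_n(t)$. It follows that $\sup_{\mathcal C_c}|F_n|$ and $Z_n-Z_n^\circ$ are negligible.

If $J(Z_n^\circ)\le c/2$, then $-H^{-1}Z_n^\circ\in\mathcal C_{c/2}$. Comparing $L_n$ at this point and at $t_n^*$ gives $q(t_n^*+H^{-1}Z_n^\circ)\le2\sup_{\mathcal C_c}|F_n|$. By Lemma 3.2, for each $\tau>0$,
$$\limsup_n s_n^{-1}\log\Pr\{|T_n+H^{-1}Z_n|>\tau\}\le-c/2.$$
Since $c$ is arbitrary, (1.1) holds, and the MDP follows from Lemma 3.1(a).

*(b) implies (2.1).* Take a centered cube containing $-t$ and $t-At$ for all $t\in K$. By convexity, with $v$ running over its vertices,
$$w(x,\delta_nt)\le\big(f_n(x,t-At)+f_n(x,-t)\big)^+\le\max_vf_n(x,2v)^+.$$
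Thus $U_{n,K}\le\min(\max_vf_n(\cdot,2v)^+,Cs_n)$, and (2.3) gives (2.1).

*(a) implies (b).* The idea is to fix most of the sample and use the remaining observations to move the score. By (1.1), this locates the minimizers of all linear perturbations of the remainder, and these determine the remainder.

By (a), $Z_n$ satisfies the LDP with rate $J$. By a diagonal argument, there are $\tau_n\to0$ and $\ell_n\to\infty$ such that
$$N_n=\{|T_n+H^{-1}Z_n|>\tau_n\}\cup\{G_n(T_n)>\inf G_n+\tau_n\}$$
has probability at most $e^{-\ell_ns_n}$. Choose integers $l_n$ with $l_n/n\to0$, $n/l_n=o(\ell_n)$ and $n\delta_n/l_n\to0$. Split the sample into a first block of $m_n=n-l_n$ observations and a second block of $l_n$. Accordingly, write $Z_n=Z_n^{(1)}+Z_n^{(2)}$ and $R_n=R_n^{(1)}+R_n^{(2)}$. The blocks are independent and $Z_n^{(2)}\to0$ in probability. So, for large $n$,
$$\Pr\{|Z_n^{(1)}|>M+1\}\le2\Pr\{|Z_n|>M\}.\tag{3.6}$$

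For each $z\in\mathbb R^d$ there is a bounded function $\chi$ with $E\chi=0$ and $E[\chi\phi]=z$. Indeed, such vectors $z$ form a subspace, and no $v\ne0$ is orthogonal to it because $v'\phi$ is not a.s. constant. Let $Q_{n,z}$ be the product law under which the first block is unchanged and each observation of the second block has $P$–density $1+n\delta_nl_n^{-1}\chi$. This density lies in $[0,2]$ for large $n$. By the Cauchy–Schwarz inequality,
$$Q_{n,z}(N_n)^2\le\Pr(N_n)\exp(E[\chi^2]\,s_nn/l_n).$$
So $N_n$ is negligible under $Q_{n,z}$. Under this law, $Z_n^{(2)}$ has mean $z$ and variance $O(1/s_n)$.

Call a value of the first block *$z$–good* if the conditional $Q_{n,z}$–probability of $N_n$ is at most $1/2$. By Markov's inequality, failing to be $z$–good is negligible. A $z$–good block can be completed to a sample outside $N_n$ whose second block lies in any prescribed set of $Q_{n,z}$–probability greater than $1/2$.

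*Step 1.* We show that $\sup_{|t|\le M}R_n^{(2)}(t)\to0$ in $Q_{n,z}$–probability.

Let $t$ be interior to a simplex with vertices $v_0,\dots,v_d$. With probability tending to one, $Z_n^{(1)}$ is as small as we like and the first block is $(-Hv_i)$–good for every $i$. For each $i$, a completion then gives a point $T_n$ close to $v_i$ at which
$$R_n^{(1)}(T_n)\le G_n(T_n)-T_n'Z_n\le\tau_n-T_n'Z_n\le2q(v_i)+1.$$
The convex hull of these $d+1$ points contains $t$. Hence $\Pr\{R_n^{(1)}(t)\le C\}\to1$.

Therefore $(E[e^{-r_n(X,t)/s_n}])^{m_n}$ stays bounded away from zero, and $E[\min(r_n(X,t)/s_n,1)]=O(1/n)$. So the $Q_{n,z}$–mean of $\min(R_n^{(2)}(t),1)$ is $O(l_n/n)$. Uniformity in $t$ follows from convexity and nonnegativity.

*Step 2.* We show that $R_n^{(1)}(t)-q(t)$ is negligible for each $t$.

Otherwise, for some $t$ and $\tau>0$, we have $\Pr\{|R_n^{(1)}(t)-q(t)|>\tau\}\ge e^{-Cs_n}$ along a subsequence. Let $\{z_i\}$ be dense in $\mathbb R^d$. By (3.6), along a further subsequence we can choose deterministic first blocks with the following properties: $|R_n^{(1)}(t)-q(t)|>\tau$; $Z_n^{(1)}$ converges to some $z_*$; and for each $i$ the block is eventually $z_i$–good.

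The points $t_i=-H^{-1}(z_*+z_i)$ are dense. For each $i$, complete the blocks outside $N_n$ so that $Z_n^{(2)}\to z_i$ and, by Step 1, $R_n^{(2)}\to0$ locally uniformly. The resulting values $T_{n,i}$ of $T_n$ converge to $t_i$. Since $G_n(u)\ge G_n(T_{n,i})-\tau_n$, we have, locally uniformly in $u$,
$$R_n^{(1)}(u)\ge R_n^{(1)}(T_{n,i})+t_i'H(u-t_i)-o(1).\tag{3.7}$$
Taking $u=0$ and a diagonal subsequence, we may assume that $R_n^{(1)}(T_{n,i})\to q(t_i)+\Delta_i$, where $|\Delta_i|\le q(t_i)$. Taking $u=T_{n,j}$, and then exchanging $i$ and $j$, gives
$$|\Delta_i-\Delta_j|\le q(t_i-t_j).$$
Any two points of a dense set can be joined within it by $N$ steps of length $O(1/N)$. So all the $\Delta_i$ are equal. They vanish, because $|\Delta_i|\le q(t_i)$.

Now (3.7), with $t_i$ near $t$, gives $\liminf R_n^{(1)}(t)\ge q(t)$. Convexity on small simplices around $t$, with vertices among the $T_{n,i}$, gives $\limsup R_n^{(1)}(t)\le q(t)$. This contradicts the choice of the blocks.

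*Step 3.* Since $R_n^{(1)}\ge0$, Step 2 shows that for $\mu>0$,
$$(E[e^{-\mu r_n(X,t)}])^{m_n}=\exp\big(-s_n(\mu q(t)+o(1))\big).$$
By Lemma 3.3, (Q) holds.

Suppose that (2.3) fails. Along a subsequence, there are $y_n\in[1,s_n]$ such that $D_n=\{f_n(\cdot,t)>y_n\}$ satisfies $P(D_n)>\delta_n^2e^{-\lambda y_n}$. By (B2) and (Q), $P(D_n)=o(\delta_n^2)$. Apply Lemma 3.1(b) to the first block, with $k_n=\lceil Ms_n/y_n\rceil$. Since $k_n\le k_ny_n\le(M+1)s_n$,
$$\Pr(\mathcal E_n)\ge\exp\big(-(M+1)(\lambda+\log(2M+2))s_n-o(s_n)\big).$$
Given $\mathcal E_n$, the event $\{t'Z_n^{(1)}+R_n^{(1)}(t)\ge M-1\}$ has probability tending to one. By (3.6) and Step 2, for large $M$ its unconditional probability is at most $\exp(-bM^2s_n+o(s_n))$, where $b>0$ does not depend on $M$. These bounds are incompatible for large $M$. So (2.3) holds.

*Monotone sequences.* Taking $y=s_n$ in (2.3) gives (2.4). Conversely, assume (2.4) and let $b_n=n\delta_n=s_n/\delta_n$. Given $1\le y\le s_n$, let $m\le n$ be the largest index with $b_m\le y/\delta_n$. Then $m\to\infty$ uniformly in $y$. Since $b_{m+1}\le2b_m$ and $y/\delta_n\le b_n$, we have $y/\delta_n\le2b_m$. Hence $s_m\ge y/2$ and $1/m=s_m/b_m^2\le4s_m\delta_n^2$.

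By convexity, $f_n/\delta_n\le f_m/\delta_m$. So, for large $n$,
$$\Pr\{f_n(X,t)>y\}\le\Pr\{f_m(X,t)>s_m\}\le m^{-1}e^{-4\lambda s_m}\le4s_me^{-2\lambda s_m}\,\delta_n^2e^{-\lambda y}.$$
This gives (2.3). □

**Proof of Theorem 2.3.** Let $t=t_n^*$. For $0<u<1$, we have $L_n((1-u)t)\ge L_n(t)$ and $F_n((1-u)t)\le(1-u)F_n(t)$. Letting $u\downarrow0$ gives
$$t'Z_n^\circ+t'Ht+F_n(t)\le0.$$
Since $F_n(t)\ge t'(Z_n-Z_n^\circ)$, we get $t'Ht\le-t'Z_n$. By the Cauchy–Schwarz inequality, $I_*(t_n^*)\le J(Z_n)$.

Given $0<x'<x$, choose $c$ so large that $I_*\ge x$ on the boundary of $\mathcal C_c$. If $I_*(T_n)\ge x$, then $I_*(\bar T_n)\ge x$. By Lemma 3.2 and the continuity of $I_*$, outside negligible events this implies $J(Z_n)\ge x'$. This proves the upper bound in (a). The lower bound is in Lemma 3.2.

Since $t'\Sigma t\le2\lambda_{\max}q(t)$, we have $I_*\ge q/\lambda_{\max}$. Along an eigenvector of $H^{-1}\Sigma$ for $\lambda_{\max}$, we have $I=q/\lambda_{\max}$. So (b) follows from (a).

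For the last assertion, let $X=(\xi,\zeta)$, $\Theta=\mathbb R^d$, $\theta_0=0$ and
$$g(X,\theta)=\theta'\xi+2^{-1}(\zeta'\theta)^2.$$
Here $\xi$ is bounded and centered with covariance $\Sigma$, and $\zeta$ is multivariate Student with three degrees of freedom, scaled so that $E[\zeta\zeta']=H$. Let $\hat\theta_n$ be the exact minimizer. Condition (Q) holds by dominated convergence, and $Z_n$ satisfies the LDP because $\xi$ is bounded. It remains to prove the lower bound with rate $I_*$ at each $t\ne0$.

Given $\epsilon>0$, put
$$z=-(1+\epsilon)\frac{t'Ht}{t'\Sigma t}\,\Sigma t,\qquad v=\frac{-z-Ht}{(\epsilon\,t'Ht)^{1/2}}.$$
Then $J(z)=(1+\epsilon)^2I_*(t)$ and $(H+vv')t=-z$. For $0<\eta<|v|$, let $D_n=\{|n^{-1/2}\zeta-v|<\eta\}$. Its probability is of order $n^{-3/2}$. So, with $k_n=1$, we have $\Pr(\mathcal E_n)=e^{-o(s_n)}$. On $\mathcal E_n$,
$$L_n(u)=u'(Z_n^\circ+o(1))+q(u)+2^{-1}(v_n'u)^2,\qquad\text{with }|v_n-v|<\eta.$$
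If also $|Z_n^\circ-z|<\eta$, then for small $\eta$ and large $n$ the minimizer is as close to $t$ as we like. Lemmas 3.1(b) and 3.2, with $c>I(t)$, show that $T_n$ lies in any given neighborhood of $t$ with probability at least $\exp(-s_n(J(z)+o(1)))$. Let $\epsilon\downarrow0$. □

**Proof of Theorem 2.4.** We apply Corollary 2.1 with $\phi=-\dot\ell$. By Theorem 7.2 in van der Vaart (1998), differentiability in quadratic mean gives $E\phi=0$ and $\Sigma=H$. It also gives, whenever $t_m\to t$,
$$\sum_{j=1}^mr(X_j,m^{-1/2}t_m)\to q(t)\quad\text{in probability.}\tag{3.8}$$

By the definition of differentiability in quadratic mean, $u^{-1}f(X,ut)\to t'\phi(X)$ in probability as $u\downarrow0$. By convexity the convergence is monotone, so it holds almost surely for all rational $t$. After removing a null set, $f(x,\cdot)$ is therefore finite near zero and has gradient $\phi(x)$ at zero. This gives (B2). Taking Laplace transforms in (3.8), with $m=\lfloor\delta_n^{-2}\rfloor$, and using Lemma 3.3, we get (Q).

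Let $\Lambda_h=e^{-f(X,h)}$ be the likelihood ratio. For small $h$ we have $E[(\Lambda_h^{1/2}-1)^2]\le C|h|^2$, and so
$$E[\Lambda_h1(\Lambda_h>e^{1/2})]\le C|h|^2.\tag{3.9}$$
Since $A$ is the identity, (3.2) gives $w(X,h)\le(\log\Lambda_h)^+$. It suffices to check (2.2) for $1/2<\lambda<1$.

Assume (i), and let $e_1,\dots,e_d$ be the coordinate vectors. If $|h|\le\delta$, then $z(X)'h=z(X)'(ue_i)$ for some $i$ and some $|u|\le d^{1/2}\delta$. Hence $w(X,h)=w(X,ue_i)$. Let
$$\mathcal H=\{\pm d^{1/2}\delta\lambda^je_i:\ j\ge0,\ 1\le i\le d\}.$$
By (3.2), $\lambda W_\delta\le\sup_{h\in\mathcal H}(\log\Lambda_h)^+$. Thus
$$e^{\lambda W_\delta}1(W_\delta>1)\le\sum_{h\in\mathcal H}\Lambda_h1(\Lambda_h>e^{1/2}),$$
and (2.2) follows from (3.9) by summing a geometric series.

Assume (ii). On a small centered cube, $|f(X,\cdot)|$ is bounded by the maximum of $f(X,\cdot)$ over the vertices. By convexity, on a smaller fixed ball $f(X,\cdot)$ has a Lipschitz constant $L$ with finite moments of all orders.

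If $W_\delta>1$, then $\log\Lambda_h\ge W_\delta$ for some $|h|\le\delta$. So $\delta L>1$, and $\log\Lambda\ge W_\delta-1/2$ on the ball of radius $1/(2L)$ around $h$. Hence
$$e^{W_\delta}1(W_\delta>1)\le C(\delta L)^d1(\delta L>1)\,Y,\qquad Y:=\delta^{-d}\int_{|h|\le2\delta}\Lambda_h1(\Lambda_h>e^{1/2})\,dh.$$
By (3.9), $E[Y]=O(\delta^2)$. Also, $E[(\delta L)^p1(\delta L>1)]=O(\delta^2)$ for every $p$. Raising the last inequality to the power $\lambda$ and applying Hölder's inequality gives (2.2). □

**Proof of Theorem 2.5.** Conditions (B1) and (B2) hold with $\phi=-z\psi(\varepsilon)$. We have $r(X,h)=\bar r(\varepsilon,z'h)$, where
$$\bar r(e,u)=\int_0^u(\psi(e)-\psi(e-v))\,dv.$$
By (i), $\bar r(e,u)\le C|u|$ for $|u|\le1$. So, by (iii), $E[\min(\bar r(\varepsilon,u),\epsilon)]$ equals $\beta u^2/2+o(u^2)$ as $u\to0$, and it is at most $Cu^2$ for all $u$. Dominated convergence gives (Q). The matrix $A$ is $\alpha=\beta/\sigma^2$ times the identity. Computing the one–sided derivative and using (3.2), we get, with $u=z'h$,
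$$\alpha u\psi(\varepsilon-u)\le w(X,h)\le\alpha\min\big(\omega(\varepsilon),\,|h||z||\psi(\varepsilon)|\big).\tag{3.10}$$

Assume (2.5). By independence, the event $\{\delta|z|>1/2\}$ contributes at most
$$E[e^{\lambda\alpha\omega(\varepsilon)}]\Pr\{\delta|z|>1/2\}=O(\delta^2)$$
to the expectation in (2.2). On its complement,
$$e^{\lambda W_\delta}1(W_\delta>1)\le W_\delta^2e^{W_\delta}\le\alpha^2\delta^2|z|^2\psi^2(\varepsilon)e^{\alpha|\psi(\varepsilon)|/2}.$$
Taking $u=\pm1$ in the definition of $\omega$ shows that $|\psi|\le\omega+C$. So the last bound has mean $O(\delta^2)$, and Corollary 2.1 gives the MDP.

Now suppose that (2.5) fails. Then there are $\lambda<1$ and $x_k\ge k^2$ with $\Pr\{\alpha\omega(\varepsilon)>x_k\}>4e^{-\lambda x_k}$. The set $\{\alpha\omega>x_k\}$ is the union over $u\ne0$ of the sets $\{e:\alpha u\psi(e-u)>x_k\}$. These are right half–lines for $u>0$ and left half–lines for $u<0$, so each of the two families is nested. Hence, for some $u_k\ne0$,
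$$\Pr\{\alpha u_k\psi(\varepsilon-u_k)>x_k\}\ge e^{-\lambda x_k}.\tag{3.11}$$

We may take $|u_k|\le Cx_k$. To see this, choose $b,c_0>0$ with $\psi\ge c_0$ on $[b,\infty)$ and $\psi\le-c_0$ on $(-\infty,-b]$. Let $u'=2x_k/(\alpha c_0)$. If $u_k>u'+2b$, the event in (3.11) implies $\varepsilon-u'>b$, so $u_k$ may be replaced by $u'$. The case $u_k<-u'-2b$ is symmetric.

Choose increasing $n_k$ with $s_{n_k}\ge x_k^2$ and $\delta_{n_k}\le1$. Let the law of $\zeta$ put mass $2^{-k}\delta_{n_k}^2x_k^{-2}$ at $u_k/\delta_{n_k}$ for each $k\ge1$, and the remaining mass at zero. Then $0<E[\zeta^2]<\infty$. Let $z=\zeta e_\nu$, where $\nu$ is uniform on $\{1,\dots,d\}$ and $\zeta,\nu,\varepsilon$ are independent. This design is admissible.

The criterion is now a sum of functions of the separate coordinates of $\theta$. So the first coordinate of $\hat\theta_n$ satisfies (B3) for the one–dimensional regression on $\zeta1(\nu=1)$. If the MDP held for $T_n$, it would hold for this coordinate by projection.

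Consider this one–dimensional problem, with $K=\{1\}$ and $n=n_k$. By (3.1), (3.10) and (3.11),
$$U_{n,K}(X)\ge\Gamma(s_nI(1),x_k)\ge x_k-C$$
with probability at least $d^{-1}2^{-k}\delta_n^2x_k^{-2}e^{-\lambda x_k}$. Since $x_k\ge k^2$, (2.1) fails for every exponent in $(\lambda,1)$. By the converse part of Theorem 2.1, the MDP fails. □
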